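# Shallow tree-compositions and orientations of mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstacles to $k$-edge-connected orientability of a mixed graph are tree-compositions. We ask how much connectivity is guaranteed when only the obstacles with a shallow tree are excluded. If there is no obstacle of radius one, then there is a $\lfloor 3k/4\rfloor$-edge-connected orientation, and this is best possible for every $k\ge 2$. If there is no obstacle of radius at most $r$, then the worst relative loss, apart from rounding, is $1/(r+\Theta(\sqrt r))$. For an exact characterization, on the other hand, every tree is needed for every $k\ge2$.

*Keywords:* Arborescence, Edge-connectivity, Mixed graph, Orientation, Tree-composition

## 1. Introduction

Cut conditions decide whether an undirected graph has a $k$-edge-connected orientation [8] and whether a mixed graph has a strongly connected one [2]. For mixed graphs and $k\ge2$, even partitions and co-partitions are not enough. The answer is given by tree-like families, called tree-compositions. Such a family is a *$k$-obstacle* if no orientation can give its members average in-degree at least $k$. (Precise definitions are in Section 2.)

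**Theorem 1.1** (Frank [5], see also [6, Theorem 6.1]). *A mixed graph has a $k$-edge-connected orientation if and only if it has no $k$-obstacle.*

Frank and Király [6] described the structure of tree-compositions and gave a simple algorithm for finding an obstacle. Here we ask what the complicated trees contribute to Theorem 1.1. How much connectivity can be lost if only the simple ones are checked?

The simplest trees are the stars, and the corresponding conditions have a direct meaning. Call a mixed graph *$k$-rootable* if every node is the root of $k$ disjoint spanning mixed out-arborescences, and also of $k$ disjoint spanning mixed in-arborescences. Different packings may use the same undirected edge in different directions. By a theorem of [3], a mixed graph is $k$-rootable exactly when no star gives a $k$-obstacle. Our first result determines what a single orientation can then achieve.

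**Theorem 1.2.** (a) *Let $k$ and $\ell\le 3k/4$ be positive integers. A $k$-rootable mixed graph has an $\ell$-edge-connected orientation if and only if its underlying graph is $2\ell$-edge-connected.*

(b) *For every $k\ge2$, there is a $k$-rootable mixed graph with a $2k$-edge-connected underlying graph that has no $(\lfloor 3k/4\rfloor+1)$-edge-connected orientation.*

By [2], part (b) does not extend to $k=1$.

For $r\geq 1$, let $\varepsilon_r$ be the infimum of the numbers $\varepsilon\in[0,1]$ with the following property: for every $k$, each mixed graph with no $k$-obstacle of radius at most $r$ has a $\lfloor(1-\varepsilon)k\rfloor$-edge-connected orientation. Theorem 1.2 gives $\varepsilon_1=1/4$. In general, $1/\varepsilon_r=r+\Theta(\sqrt r)$.

**Theorem 1.3.** *For every positive integer $r$,*
$$r+\max\{3,\lfloor\sqrt r/3\rfloor\}\ \le\ 1/\varepsilon_r\ \le\ r+2\sqrt{2r+6}+7 .$$

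In particular, for $k\ge 4$, excluding the $k$-obstacles of radius at most $k-3$ guarantees a $(k-1)$-edge-connected orientation. The last unit of connectivity, however, requires all trees.

**Theorem 1.4.** *Let $k\ge2$ and let $\mathcal T$ be a tree-composition of a non-empty proper subset of $V$. Then there is a mixed graph on $V$ whose only $k$-obstacle is $\mathcal T$.*

Partitions and co-partitions characterize orientability for non-negative crossing supermodular demands [4]. The demands arising from a mixed graph may be negative, and it is known that these families then do not suffice [5]. Singh and Végh [9] found a related contrast in augmentation problems, where the quantity approximated is the cost. For the connectivity, the only earlier guarantee we know of is the standard bound $\lfloor k/2\rfloor$, which follows from the cut condition (Remark 2.2). Measuring a class of inequalities by such a worst-case ratio is in the spirit of Goemans [7].

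In Section 3 we introduce two operations on tree-compositions whose effects can be balanced against each other. In Section 4 they are used to prove that the orientations in Theorems 1.2 and 1.3 exist. Section 5 gives a construction of mixed graphs from trees and proves Theorem 1.4. The same construction yields the examples for Theorems 1.2 and 1.3 in Section 6.

## 2. Preliminaries

Graphs are finite and loopless, and parallel edges are allowed. Let $M=(V,E\cup F)$ be a mixed graph with $|V|\ge2$, where $E$ is the set of undirected edges and $F$ is the set of arcs. Its *underlying graph* arises by forgetting the directions of the arcs. For a function $x$ and a set $X$, we write $\widetilde x(X):=\sum_{v\in X}x(v)$.

Let $\mathcal F$ be a family of subsets of $V$, and let $\mu(u,v)$ be the number of its members that contain $v$ but not $u$. The *capacity* of $\mathcal F$ is
$$c(\mathcal F):=\sum_{uv\in F}\mu(u,v)+\sum_{uv\in E}\max\{\mu(u,v),\mu(v,u)\}.$$
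This is the largest total in-degree of the members of $\mathcal F$ in an orientation of $M$.

A directed tree $T=(U,A)$ is *alternating* if each node is a source or a sink. A *labelled tree* is an alternating tree together with a surjective map $\varphi:V\to U$. For $e\in A$, let $U_e$ be the component of $T-e$ that $e$ enters. If $A\ne\emptyset$, then
$$\mathcal T:=\{\varphi^{-1}(U_e):e\in A\}$$
is a *tree-composition* of the set of nodes mapped to sinks. These are precisely the tree-compositions of the non-empty proper subsets of $V$ (see [6, Section 2]), and we call them *proper*. The *tree-compositions of $V$* are the partitions of $V$ into at least two non-empty classes and the *co-partitions*, formed by the complements of such classes. A tree-composition $\mathcal T$ is a *$k$-obstacle* if $c(\mathcal T)<k|\mathcal T|$.

Distances in trees are undirected. The *radius* of a proper tree-composition is the radius of its tree, that is, half of the diameter rounded up. Partitions and co-partitions of $V$ have radius one by definition. In both cases the radius equals the size of a largest chain in the family.

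The capacity of a partition or co-partition of $V$ is the number of edges and arcs joining distinct classes. Hence none of them is a $k$-obstacle if and only if the underlying graph is $2k$-edge-connected.

A proper tree-composition of radius one is either a partition of a proper subset of $V$ or the family of complements of such a partition. A *mixed out-arborescence* is a mixed tree whose undirected edges can be oriented so that all its edges point away from the root. In-arborescences are defined symmetrically. Arborescences are *disjoint* if they share no edge and no arc.

**Theorem 2.1** (Frank [3]). *$M$ has $k$ disjoint spanning mixed out-arborescences with root $s$ if and only if $c(\mathcal P)\ge k|\mathcal P|$ for every family $\mathcal P$ of disjoint non-empty subsets of $V-s$.* □

Complementing all members of a family has the same effect on the capacity as reversing all arcs. Therefore $M$ is $k$-rootable if and only if it has no proper $k$-obstacle of radius one.

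**Remark 2.2.** Let $\varrho_F(X)$ be the number of arcs entering $X$, and let $d_E(X)$ be the number of undirected edges between $X$ and $V-X$. Replacing the maximum by the average in the definition of $c$ gives $c(\mathcal F)\ge\sum_{X\in\mathcal F}(\varrho_F(X)+d_E(X)/2)$. So if $\varrho_F(X)+d_E(X)\ge k$ for every $\emptyset\ne X\subset V$, then Theorem 1.1 provides a $\lfloor k/2\rfloor$-edge-connected orientation.

For an alternating tree $T$, let $\mu_T(x,y)$ be the number of forward edges on the path from $x$ to $y$. Since forward and backward edges alternate,
$$w_T(x,y):=\max\{\mu_T(x,y),\mu_T(y,x)\}=\lceil \operatorname{dist}(x,y)/2\rceil .$$
Both $\mu_T$ and $w_T$ satisfy the triangle inequality. The family given by a labelled tree has capacity
$$c(T)=\sum_{uv\in F}\mu_T(\varphi(u),\varphi(v))+\sum_{uv\in E}w_T(\varphi(u),\varphi(v)).\tag{1}$$

## 3. Cutting and folding

Fix $M$ and $k$. The *deficiency* of a labelled tree $T=(U,A)$ is
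$$\operatorname{def}(T):=k|A|-c(T).$$
A one-node tree has deficiency zero. A subtree of $T$ is labelled by sending each $v\in V$ to the node of the subtree nearest to $\varphi(v)$.

Let $v\in U$ have degree $d(v)$. *Cutting at $v$* replaces $v$ by $d(v)$ leaves, and so splits $T$ into $d(v)$ subtrees. *Folding at $v$* identifies all neighbours of $v$ and merges the resulting parallel edges. This gives a labelled tree with $d(v)-1$ fewer edges. (A similar shrinking appears in [6, Claim 7.4].)

Let $C$ and $P$ be disjoint subsets of $U$ such that no two nodes of $P$ are adjacent. Cut $T$ at the nodes of $C$, and then fold the resulting subtrees at the nodes of $P$. We call the labelled trees so obtained the *$(C,P)$-pieces* of $T$. No step changes the degree of another node of $P$, so the pieces have $|A|-\sum_{v\in P}(d(v)-1)$ edges altogether.

Cutting may increase the total capacity, while folding may decrease it. The point of the next lemma is that a single function controls both changes.

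**Lemma 3.1.** *For every labelled tree $T=(U,A)$ with $A\neq\emptyset$, there is a function $q:U\to\mathbb Z_+$ such that, for all $C$ and $P$ as above,*
$$\operatorname{def}(T)\le\sum_K\operatorname{def}(K)+\widetilde q(C)+\sum_{v\in P}\bigl(k(d(v)-1)-q(v)\bigr),\tag{2}$$
*where $K$ runs over the $(C,P)$-pieces.*

**Proof.** For each edge in $E$, take the path of $T$ joining the images $x,y$ of its ends. Divide this path into $w_T(x,y)$ consecutive segments, all of length two except possibly one of length one. Let $q(v)$ be the total number of segments of length two with middle node $v$.

For a piece $K$, let $\psi_K$ be the natural map from $U$ onto the nodes of $K$, that is, the nearest-node map followed by the identifications. Put
$$\mu'(x,y):=\sum_K\mu_K(\psi_K(x),\psi_K(y)),\qquad w'(x,y):=\sum_K w_K(\psi_K(x),\psi_K(y)).$$
These functions satisfy the triangle inequality. An edge of $T$ is mapped to an edge of the same direction in exactly one piece, and to a single node in the others. Thus $\mu'=\mu_T$ and $w'=1$ on pairs of adjacent nodes. As $\mu_T$ is additive along paths, $\mu'\le\mu_T$ everywhere.

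Let $x$ and $y$ be distinct neighbours of a node $v$. Always $w'(x,y)\le2$. If $v\notin C$, then the edges $xv$ and $vy$ belong to the same piece, so $w'(x,y)\le1$. If $v\in P$, then $w'(x,y)=0$. Summing over all segments and using (1), we get
$$\sum_K c(K)\le c(T)+\widetilde q(C)-\widetilde q(P).$$
Together with the count of the edges of the pieces, this gives (2). □

**Lemma 3.2.** *If $T_1$ and $T_2$ are the two subtrees obtained from a labelled tree $T$ by deleting an edge, then $\operatorname{def}(T)\le\operatorname{def}(T_1)+\operatorname{def}(T_2)+k$.*

**Proof.** We have to show that $c(T_1)+c(T_2)\le c(T)$. The families of $T_1$ and $T_2$ are disjoint subfamilies of that of $T$, which settles the contribution of the arcs. Suppose that the path belonging to an edge of $E$ has $p_i$ edges in $T_i$. If $p_1$ or $p_2$ is zero, there is nothing to prove. Otherwise the path also contains the deleted edge, and $\lceil p_1/2\rceil+\lceil p_2/2\rceil\le\lceil(p_1+p_2+1)/2\rceil$. □

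## 4. Orientations

The first bound combines the layering technique of Baker [1] with two foldings that cancel the entire cost of the cuts.

**Theorem 4.1.** *Let $r\ge1$, and suppose that $M$ has no proper $k$-obstacle of radius at most $r$. Then every labelled tree $T$ with $m\ge1$ edges satisfies*
$$\operatorname{def}(T)\le \frac{k(m-1)}{r+3}.$$

**Proof.** Choose a root in $T=(U,A)$. For $i=0,\dots,r$, let $C_i$ be the set of nodes whose depth is congruent to $i$ modulo $r+1$.

Consider a $(C_i,\emptyset)$-piece. If its top node is in $C_i$, then this node is a leaf of the piece, and its neighbour is within distance $r$ of every node of the piece. Otherwise the top node is the root and the piece has depth at most $i$. So all pieces have radius at most $r$, and hence non-positive deficiency. By (2),
$$\operatorname{def}(T)\le\widetilde q(C_i)\qquad(i=0,\dots,r).$$

Now let $P$ be either the set of sources or the set of sinks. Folding at all nodes of $P$ identifies all the other nodes, so the only $(\emptyset,P)$-piece is a star. For both choices of $P$, (2) gives
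$$\operatorname{def}(T)\le\sum_{v\in P}\bigl(k(d(v)-1)-q(v)\bigr).$$
In the sum of these $r+3$ inequalities $q$ cancels, and we obtain
$$(r+3)\operatorname{def}(T)\le k\sum_{v\in U}(d(v)-1)=k(m-1).\qquad\square$$

**Proof of Theorem 1.2(a).** Necessity is clear. For sufficiency, Theorem 4.1 with $r=1$ gives $c(\mathcal T)>\frac34k|\mathcal T|\ge\ell|\mathcal T|$ for every proper tree-composition $\mathcal T$. No tree-composition of $V$ is an $\ell$-obstacle, since the underlying graph is $2\ell$-edge-connected. Now apply Theorem 1.1. □

**Remark.** The proof is constructive. Given a proper $\ell$-obstacle with $\ell\le3k/4$, for example from the algorithm of [6], one of $|U|+2$ explicit stars is a $k$-obstacle. These are the stars of $T$ around its nodes and the two complete foldings of $T$.

For large $r$ it is better to decide locally whether to cut or to fold.

**Theorem 4.2.** *Let $j$ and $r\ge9j^2$ be positive integers, and suppose that $M$ has no proper $k$-obstacle of radius at most $r$. Then every labelled tree $T$ with $m$ edges satisfies $\operatorname{def}(T)\le km/(r+j)$.*

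**Proof.** We use induction on $m$. If $m\le2r$, then $T$ has radius at most $r$ and $\operatorname{def}(T)\le0$. Otherwise choose a root. Let $v$ be a deepest node for which the subtree $T_v$, formed by $v$ and its descendants, has $m_v\ge r+j$ edges.

**Claim 4.3.** $\operatorname{def}(T_v)+k\le km_v/(r+j)$.

**Proof.** A *branch* consists of an edge from $v$ to a child, together with the subtree of this child. By the choice of $v$, each branch has at most $r+j$ edges. Call a branch *long* if it has a node at distance more than $r-j$ from $v$, and let $p$ be the number of long branches. If $p\le1$, then $T_v$ has diameter at most $2r$. Hence $\operatorname{def}(T_v)\le0$ and the claim holds.

Assume that $p\ge2$, and let $q$ be the function given by Lemma 3.1 for $T_v$. Set aside one long branch. In any other long branch $B$, take a longest path $v=y_0,y_1,\dots$ starting at $v$. Its length exceeds $r-j\ge8j$, so fewer than $2j$ edges of $B$ lie off this path. Therefore we can choose a set $X_B$ of $j$ nodes of degree two among $y_1,y_3,\dots,y_{6j-1}$. Moreover, every node of $B$ outside the subtree of $y_{6j}$ is within distance $8j\le r-j$ of $v$.

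*Case 1. Some $x\in X_B$ has $q(x)\le kj/(j+1)$.* Put one such $x$ into $C$. Cutting at $x$ splits off a subtree with at most $r+j\le2r$ edges. The rest of $B$ is within distance $r-j$ of $v$.

*Case 2. Every $x\in X_B$ has $k-q(x)<k/(j+1)$.* Put all of $X_B$ into $P$. Folding at these nodes increases no distance, and it brings the subtree of $y_{6j}$ closer to $v$ by $2j$. Afterwards all of $B$ is within distance $r-j$ of $v$.

In either case, $B$ contributes at most $kj/(j+1)$ to the last two terms of (2). Every $(C,P)$-piece of $T_v$ has diameter at most $2r$, because only the branch set aside is still long. Hence
$$\frac{\operatorname{def}(T_v)+k}{k}\le p-\frac{p-1}{j+1}\le p\Bigl(1-\frac1{2j+2}\Bigr)\le\frac{p(r-j)}{r+j}\le\frac{m_v}{r+j}.$$
Here we used $p\ge2$, $r+j\ge4j(j+1)$ and $m_v\ge p(r-j)$. □

If $v$ is the root, the claim proves the theorem. Otherwise delete the edge between $v$ and its parent. The theorem then follows from Lemma 3.2, the claim, and the induction hypothesis for the other component. □

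If $M$ has no $k$-obstacle of radius at most $r$, then in particular no tree-composition of $V$ is a $k$-obstacle. Thus Theorems 1.1, 4.1 and 4.2 give the first inequality of Theorem 1.3.

## 5. Mixed graphs built from trees

Let $T=(U,A)$ be an alternating tree with $A\ne\emptyset$. Assign a non-negative integer $a(e)$ to each edge and a non-negative integer $b(e,f)$ to each unordered pair of adjacent edges. Values that are not specified are zero. The mixed graph $M(T,a,b)$ on the node set $U$ consists of

- $a(e)$ arcs from $s$ to $z$ and $k|U|$ *heavy* arcs from $z$ to $s$, for each edge $e$ of $T$ with tail $s$ and head $z$;
- $b(e,f)$ undirected edges between the two ends of the path formed by $e$ and $f$, for each pair of adjacent edges $e,f$.

Its underlying graph is $2k$-edge-connected, so all its $k$-obstacles are proper. For the tree $T$ labelled by the identity, (1) shows that
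$$c(T)\text{ is the sum of all values of }a\text{ and }b.\tag{3}$$

From now on, a subtree $Q$ of $T$ has at least one edge and is identified with its edge set. Let
$$\sigma(Q):=\widetilde a(Q)+\sum\bigl\{b(e,f):\{e,f\}\cap Q\ne\emptyset\bigr\}-k|Q|.$$
Fix a linear order of $A$, and define the *price* of an edge $f$ by
$$\pi(f):=k-\sum\{b(e,f):e\text{ is adjacent to }f\text{ and precedes it}\}.$$
A *homomorphism* $\psi$ from $Q$ to a tree is a map on the nodes that takes edges to edges. An edge of $Q$ is *repeated* if an earlier edge of $Q$ has the same image. Let $R_\psi$ be the set of repeated edges.

**Lemma 5.1.** *Suppose that a labelled tree $(T',\varphi)$ gives a $k$-obstacle of $M(T,a,b)$. Then $\varphi$ restricts to a direction-preserving homomorphism $\psi$ on some subtree $Q$ of $T$ for which*
$$\sigma(Q)+\widetilde\pi(R_\psi)<0.\tag{4}$$

**Proof.** Since $c(T')<k|U|$, no heavy arc enters a member of the obstacle. Hence, for an edge $sz\in A$, the path of $T'$ from $\varphi(s)$ to $\varphi(z)$ has only forward edges. So $sz$ is mapped either to a node or to an edge of the same direction.

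Let $A'$ be the set of edges mapped to edges. Let $Q_1,\dots,Q_t$ be its components, and let $R_i$ be the set of repeated edges of $Q_i$. As $T$ is connected and $\varphi$ is surjective, every edge of $T'$ is the image of an edge of $A'$. Thus $T'$ has at most $\sum_i(|Q_i|-|R_i|)$ edges.

Each of the $a(e)$ arcs belonging to an edge $e\in A'$ contributes one to $c(T')$. If a pair $\{e,f\}$ meets $A'$, then it meets exactly one $Q_i$. Each of its $b(e,f)$ undirected edges contributes one, unless $e$ and $f$ have the same image. In that case the later of the two is in $R_i$. Therefore
$$c(T')\ge\sum_i\Bigl(\sigma(Q_i)+k|Q_i|-\sum_{f\in R_i}(k-\pi(f))\Bigr).$$
It follows that $\sum_i(\sigma(Q_i)+\widetilde\pi(R_i))\le-\operatorname{def}(T')<0$, so some $Q_i$ satisfies (4). □

Note that $\psi(Q)$ is a subtree of $T'$, so its radius is at most that of the obstacle.

**Proof of Theorem 1.4.** Let $T=(U,A)$ represent $\mathcal T$. Assume first that $V=U$ and that the labelling is the identity. Order $A$ so that each edge $f$ except the first is adjacent to an earlier edge. Choose one such edge $e$ and put $b(e,f):=1$. Let $a\equiv k-1$.

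The chosen pairs form a spanning tree on the set $A$, so every $Q\subsetneq A$ meets at least $|Q|$ of them. Hence $\sigma(Q)\ge0$ for $Q\ne A$, while $\sigma(A)=-1$. By (3), $\mathcal T$ is a $k$-obstacle.

Every price is at least $k-1\ge1$, so (4) forces $Q=A$ and $R_\psi=\emptyset$. A homomorphism of trees that is injective on edges is also injective on nodes. Thus the labelling of any $k$-obstacle is an isomorphism of directed trees, and the obstacle is $\mathcal T$.

In general, replace each node of $U$ by the class of elements of $V$ labelled by it. Attach its edges and arcs to one element of the class, and join any two elements of the class by $k|V|$ arcs in each direction. A $k$-obstacle has at most $|V|$ members, so none of them splits a class. This reduces the statement to the previous case. □

## 6. Tightness

Both examples below are built on a path $u_0,u_1,\dots,u_{n+1}$, called the *spine*, with edges $e_i=u_iu_{i+1}$. Further edges are attached at $u_1,\dots,u_n$, and the resulting tree $T$ is given either of its two alternating orientations.

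**Proof of Theorem 1.2(b).** Write $k=2h+y$ with $y\in\{0,1\}$. Since $k\ge2$, we have $h\ge y$. For $1\le i\le n$, attach a path with edges $t_i=u_iv_i$ and $g_i=v_iv_i'$, and let
$$b(e_{i-1},e_i):=y,\qquad b(e_{i-1},t_i)=b(t_i,e_i)=b(t_i,g_i):=h,$$
$$a(t_i):=y,\qquad a(g_i):=h+y.$$
On the spine, let $a$ take the *basic values* $h-y$ and $0$ alternately, and add an *extra value* $h+y$ on $e_0$ and on $e_n$. With the order $e_0,t_1,g_1,e_1,t_2,g_2,e_2,\dots$, the prices satisfy
$$\pi(t_i)=\pi(g_i)=h+y,\qquad\pi(e_i)\ge h.$$

The tree has $3n+1$ edges. By (3), its capacity is $n(9k+y)/4+O(k)$. As $n\to\infty$, the capacity per edge tends to
$$\frac{9k+y}{12}<\lfloor3k/4\rfloor+1.$$
So for large $n$, $M(T,a,b)$ has no $(\lfloor3k/4\rfloor+1)$-edge-connected orientation. To see that it is $k$-rootable, it suffices by Lemma 5.1 to refute (4) whenever $\psi(Q)$ is a star.

If $Q$ has no spine edge, then it is $\{g_i\}$, $\{t_i\}$ or $\{t_i,g_i\}$ for some $i$. In these cases $\sigma(Q)$ is $0$, $h$ and $0$, respectively. Assume therefore that $Q$ contains a spine edge.

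Fix a centre of the star, and call a node of $Q$ *central* if it is mapped to this centre. Each edge of $Q$ has exactly one central end, and all edges of $Q$ at a non-central node have the same image.

For a node $u_i$ of $Q$, let $d_i\in\{1,2\}$ be the number of spine edges of $Q$ at $u_i$. Let $s_i$ be the sum of those terms of $\sigma(Q)+\widetilde\pi(R_\psi)$ that come from

- the three pairs of edges at $u_i$, or the extra value if $i\in\{0,n+1\}$;
- the edges $t_i$ and $g_i$, including their prices, and the pair $\{t_i,g_i\}$;
- the price of $e_i$.

What remains is one term for each spine edge of $Q$, namely its basic value minus $k$.

**Claim 6.1.** *If $u_i$ is central, then $s_i\ge h+y$. Otherwise $s_i\ge d_i(h+y)$.*

**Proof.** This is clear for $i\in\{0,n+1\}$, so let $1\le i\le n$.

*Case 1. $t_i\notin Q$.* The pairs at $u_i$ give $h+y$ if $d_i=1$, and $k$ if $d_i=2$. If $d_i=2$ and $u_i$ is non-central, then $e_i$ is repeated, and so $s_i\ge k+h\ge2(h+y)$.

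*Case 2. $t_i\in Q$.* The pairs at $u_i$ give $k$. Without the prices, $s_i$ equals $h+y$ if $g_i\notin Q$, and $y$ if $g_i\in Q$. If $u_i$ is central and $g_i\in Q$, then $g_i$ is repeated, which adds $h+y$. If $u_i$ is non-central and $d_i=1$, then $t_i$ or $e_i$ is repeated, which adds at least $h$. If $u_i$ is non-central and $d_i=2$, then both are repeated, which adds at least $2h+y$. □

Now add the remaining term of each spine edge to its central end. The total of a central node is then at least $h+y-k\ge-(h+y)$ if $d_i=1$, and at least
$$(h+y)+(h-y)-2k=-2(h+y)$$
if $d_i=2$. So it is always at least $-d_i(h+y)$. The sum of the numbers $d_i$ is the same over the central and over the non-central nodes. Hence $\sigma(Q)+\widetilde\pi(R_\psi)\ge0$. □

In the second example the attached paths are somewhat longer than $r$. A tree of radius $r$ can accommodate several of them only if enough of their edges are repeated.

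**Proof of the second inequality of Theorem 1.3.** Let $j$ be a positive integer and let $k$ be a multiple of $2(j+1)$. Put
$$\gamma:=\frac{k}{j+1},\qquad\beta:=k-\gamma=j\gamma,\qquad L:=r+2j-1.$$
For $1\le i\le n$, attach at $u_i$ two pendant edges $g_i,g_i'$ and a path with $L+1$ edges, called a *leg*. The first edge of the leg is $t_i$, and its other $L$ edges form its *tail*.

Let $b:=k/2$ on the six pairs formed by one of $g_i,g_i'$ and one of $e_{i-1},t_i,e_i$. Let $b:=\beta$ on the pairs of consecutive edges of a leg. Let $a:=\gamma$ on the spine edges and on the tail edges, and add an extra value $k$ on $e_0$ and on $e_n$.

The order starts with $e_0$ and continues with $g_i,g_i',t_i,e_i$ for $i=1,\dots,n$. The tails follow one after another, each listed away from the spine. All prices are then non-negative, and every tail edge has price $\gamma$.

Let $\psi$ be a homomorphism from a subtree $Q$ onto a tree of radius at most $r$, and let $p$ be the number of legs entirely contained in $Q$.

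**Claim 6.2.** *If $Q$ has no spine edge, then $\sigma(Q)\ge0$. Otherwise $\sigma(Q)\ge-\beta(p-1)$.*

**Proof.** A tail edge of $Q$, together with the pair it forms with its predecessor on the leg, contributes $\gamma+\beta-k=0$. Let $B_i:=Q\cap\{g_i,g_i'\}$. The pairs at $u_i$ contribute at least $k|B_i|$. They contribute at least $k(|B_i|+1)$ if $Q$ contains one of $e_{i-1},t_i,e_i$. This proves the first statement.

Suppose that $Q$ has $N\ge1$ spine edges. Apart from the extra values, each contributes $\gamma-k=-\beta$. Consider one of the $N+1$ spine nodes $u_i$ of $Q$, along with the pairs at $u_i$ and everything attached there.

- If $i\in\{0,n+1\}$, we assign the extra value $k$ to it.
- If $1\le i\le n$ and $t_i\notin Q$, it contributes at least $k$.
- If $t_i\in Q$, it contributes at least $0$. If, in addition, the leg is not entirely in $Q$, then the pair of leg edges with exactly one edge in $Q$ adds $\beta$.

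Hence $\sigma(Q)\ge-\beta N+\beta(N+1-p)$. □

**Claim 6.3.** *If $p\ge2$, then at least $j(p-1)$ tail edges are repeated.*

**Proof.** Let $z$ be a centre of $\psi(Q)$, and let $Q_0$ be the subtree formed by the non-tail edges of $Q$. The number of repeated tail edges does not depend on the order of the tails. We may therefore assume that $z$ lies in the image of $Q_0$ or in the image of the part of the first tail that belongs to $Q$.

Consider any later tail that is entirely in $Q$. The earlier edges of $Q$ are mapped onto a subtree $S$ containing $z$, and the tail is mapped to a walk of length $L$ starting in $S$. An edge outside $S$ that the walk uses exactly once lies on the path from $z$ to the end of the walk. There are at most $r$ such edges. So the walk uses at most $r+(L-r)/2$ distinct edges outside $S$. Thus at least $\lceil(L-r)/2\rceil=j$ edges of this tail are repeated. There are at least $p-1$ such tails. □

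Since $j\gamma=\beta$, the two claims refute (4). By Lemma 5.1, $M(T,a,b)$ has no $k$-obstacle of radius at most $r$.

On the other hand, $T$ has $n(L+4)+1$ edges, and by (3) its capacity is $n(k(L+4)-\beta)+O(k)$. As $n\to\infty$, the capacity per edge tends to $(1-\delta)k$, where
$$\delta:=\frac{j}{(j+1)(r+2j+3)}.$$
If $\varepsilon<\delta$, then $\lfloor(1-\varepsilon)k\rfloor>(1-\delta)k$ for large $k$, and $T$ gives a $\lfloor(1-\varepsilon)k\rfloor$-obstacle for large $n$. Hence $\varepsilon_r\ge\delta$. Choosing $j:=\lceil\sqrt{(r+3)/2}\,\rceil$, we conclude that
$$1/\varepsilon_r\le r+5+2j+\frac{r+3}{j}\le r+2\sqrt{2r+6}+7.\qquad\square$$

We do not know the exact value of $\varepsilon_r$ for any $r\ge2$.

## References

[1] B.S. Baker, Approximation algorithms for NP-complete problems on planar graphs, Journal of the ACM 41 (1994) 153–180.

[2] F. Boesch, R. Tindell, Robbins's theorem for mixed multigraphs, American Mathematical Monthly 87 (1980) 716–719.

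[3] A. Frank, On disjoint trees and arborescences, in: Algebraic Methods in Graph Theory, Colloquia Mathematica Societatis János Bolyai 25 (1978) 159–169.

[4] A. Frank, On the orientation of graphs, Journal of Combinatorial Theory, Series B 28 (1980) 251–261.

[5] A. Frank, Orientations of graphs and submodular flows, Congressus Numerantium 113 (1996) 111–142.

[6] A. Frank, Cs. Király, Tree-compositions and orientations, Operations Research Letters 41 (2013) 336–342.

[7] M.X. Goemans, Worst-case comparison of valid inequalities for the TSP, Mathematical Programming 69 (1995) 335–349.

[8] C.St.J.A. Nash-Williams, On orientations, connectivity and odd vertex pairings in finite graphs, Canadian Journal of Mathematics 12 (1960) 555–567.

[9] M. Singh, L.A. Végh, Approximating minimum cost connectivity orientation and augmentation, in: Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms, 2014; arXiv:1307.4164.
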